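\documentclass[a4paper,12pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\Leta}{\mathcal L_\eta}
\newcommand{\Crate}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\UC}{\mathcal U_{\mathbb C}}
\newcommand{\En}{\mathcal E}
\newcommand{\Ma}{\mathcal M}
\newcommand{\fa}{\mathfrak a}
\newcommand{\se}{\mathsf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\nabla\cdot}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Err}{Err}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
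\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\textbf{Universality of Urban Crime Dynamics at Weak Self-Excitation: prescribed hotspot motion and information loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which crime patterns the burglary model of Short et al.\ can produce when its static attractiveness varies in space. We fix a smooth planar domain, a smooth positive diffusivity $\eta$, and a smooth positive profile $q_0$ for the source of criminals; both may be constant. The source is $\lambda q_0$, where small $\lambda$ means weak self-excitation. We then prescribe a finite-dimensional flow, slowed down by a constant factor if necessary, and a positive crime map for each of its states. We require that in the long run crimes occur as often as criminals are generated, a law that all bounded solutions obey. For every accuracy and all sufficiently small $\lambda$, we construct a smooth static attractiveness for which the model has a locally attracting invariant manifold. The dynamics on this manifold is $C^1$-close to the prescribed flow, and the normalized crime rate is $H^{-1/4}$-close to the prescribed maps. In this regime, every periodic motion of hotspots with the correct mean total is approximated by a stable periodic solution, and strange attractors occur. Moreover, every finite table of positive crime counts is reproduced exactly, whatever $\eta$ and $q_0$ are. The static attractiveness that we construct has large contrast and fine structure. Unless such fields or small $\lambda$ are excluded a priori, aggregated counts can neither constrain $\eta$ nor falsify the model.
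\end{abstract}

\noindent\emph{Key words}: Crime modeling; Realization of vector fields; Invariant manifolds; Identifiability; Thin layers

\section{Introduction}

Burglary hotspots appear, move, and vanish, and a mechanistic model should tell us which of these motions are possible. The standard model is the PDE system of Short et al.~\cite{short2008}, which couples a criminal density $\rho$ to an attractiveness $A$. Much of its analysis concerns steady hotspots and their instabilities~\cite{short2010,kww2014}, or relaxation to equilibrium under smallness assumptions~\cite{taowinkler2021}. Sustained oscillations have been studied mostly after adding a police force to the model~\cite{hao2026police,yerlanov2025}.

The model, recalled in Sec.~\ref{sec:pd}, has three parameters: a diffusivity $\eta$, a static attractiveness $\Ast$, and a source $q$. Hao, Quaini, and Zhong~\cite{hqz2026} let all three vary in space. They proved that direct observations of $A$ and $\rho$ determine them under a rank condition, and they computed how much information on $\eta$ is lost when $\Ast$ is unknown. They also pointed out that records give access only to the crime rate $\rho A$, and left this case for later work. With constant parameters, likelihoods based on the crime rate had been found numerically to be rather flat~\cite{lloyd2016}.

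Two questions come before any attempt to learn from crime records. Which crime rates can the model produce once $\Ast$ is a free function? And what does a good fit then say about $\eta$ and $q$? We answer both in the regime $q=\lambda q_0$ with $\lambda$ small, in which each burglary raises the attractiveness only slightly. The smooth domain and the smooth positive functions $\eta$ and $q_0$ are arbitrary and fixed in advance. Only $\Ast$ is chosen.

Our results are as follows. i) \emph{Universality} (Th.~\ref{thm:main}): Take a smooth flow on a trapping region in $\R^n$, with contraction rates below the decay rate of the attractiveness; this can always be arranged by slowing the flow down. Attach a positive crime map to each state, so that the long-run total of crime equals the total source. For small $\lambda$ and a suitable $\Ast$, the model reproduces the flow in $C^1$, and $\rho A/\lambda$ reproduces the maps in $H^{-1/4}$, to any accuracy, on a locally attracting invariant manifold. The condition on the total is a law of the model (Prop.~\ref{prop:laws}). ii) \emph{Hotspot motion and chaos} (Cors.~\ref{cor:periodic} and~\ref{cor:chaos}): In the same regime, any periodic crime pattern with the correct mean total is approximated by a stable periodic solution, with no change of time scale. Every hyperbolic attractor occurs up to orbit equivalence. No police, noise, or time-dependent coefficient is needed. iii) \emph{Total information loss} (Cor.~\ref{cor:tables}): For every $\eta$ and $q_0$ and small $\lambda$, every finite positive table of counts per district and period is fitted exactly.

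The closest earlier work is on the realization of vector fields in parabolic equations. This method is due to Pol\'a\v cik~\cite{polacik1991}; see also \cite{fiedlerpolacik1990,dancerpolacik1999}, where the nonlinearity is chosen to fit the vector field. Vakulenko~\cite{vakulenko2000,vakulenko2018} realized all structurally stable dynamics in reaction--diffusion systems. In \cite{vakulenko2018}, the reaction terms are fixed, and the external sources and diffusion coefficients are adjusted. Prescribed space--time patterns~\cite{vakgrig2003} and universal computation~\cite{turing2026} have been obtained in specially designed systems with many components. Here the two equations, the domain, and the diffusion coefficients are given, and a single function is free. Moreover, we prescribe the observed field together with the dynamics, at full amplitude and for all time. This is what the consequences for learning require. These consequences concern data of finite resolution, so they are compatible with identifiability from exact data, as studied in \cite{hqz2026,salmaniw2024,loman2026}.

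The proof rests on the observation that the equation for $\rho$ can compute. A narrow valley of $\Ast$ is a gate for criminals, and its permeability depends on the dynamic part of the attractiveness at the bottom of the valley. Two neighboring gates form a biased coin. A tree of such coins can assign to each new criminal a time and place of burglary, with probabilities that are essentially arbitrary functions of the attractiveness (Th.~\ref{thm:approx}). The state of the prescribed flow is stored in $n$ modes of the attractiveness, which the tree reads and rewrites. Several ingredients are borrowed: fading memory~\cite{boydchua1985}, the evaluation of Bernstein polynomials by coin tossing~\cite{keane1994}, chains of compartments as delays~\cite{macdonald1978}, thin resistive layers~\cite{sanchez1974}, and network limits of high-contrast media~\cite{borcea1998}. The invariant manifold is built from past histories, as for equations with small delay~\cite{chicone2003}, and its smoothness is proved with two exponential weights, as in~\cite{vvg1987}.

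Sec.~\ref{sec:pd} describes the model and the patterns to be realized. Sec.~\ref{sec:resp} treats the equation for $\rho$ as an input--output map, and Sec.~\ref{sec:approx} proves the approximation theorem for this map. Sec.~\ref{sec:univ} establishes universality, and Sec.~\ref{sec:cons} derives its consequences. Sec.~\ref{sec:concl} contains concluding remarks.

\section{Problem description}\label{sec:pd}

Let $\Om\subset\R^2$ be a bounded connected domain with smooth boundary. In the form used in \cite{hqz2026}, the model is
\begin{align}
 \partial_tA-\diver(\eta\nabla A)+A-\rho A&=-\diver(\eta\nabla\Ast)+\Ast,\label{eq:A}\\
 \partial_t\rho-\diver(\nabla\rho-2\rho\nabla\log A)+\rho A&=q,\label{eq:rho}
\end{align}
with $\partial_{\mathbf n}A=\partial_{\mathbf n}\rho=0$ on $\partial\Om$. Throughout, we fix positive functions $\eta,q_0\in C^\infty(\overline\Om)$ and set
\[
 q=\lambda q_0,\qquad Q:=\int_\Om q_0\dd x .
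\]
We call $\Ast$ \emph{admissible} if it is smooth and positive on $\overline\Om$ and constant near $\partial\Om$. Writing $a=\Ast$, $A=a+\lambda b$, $\rho=\lambda r$, and $\Leta=1-\diver(\eta\nabla\,\cdot\,)$, we obtain
\begin{align}
 \partial_tb+\Leta b&=Ar,\label{eq:b}\\
 \partial_tr-\diver(\nabla r-2r\nabla\log A)+Ar&=q_0.\label{eq:r}
\end{align}
The \emph{normalized crime rate} is $\Crate:=Ar=\rho A/\lambda$. In the nondimensionalization of \cite{short2008}, both $\rho$ and $q$ carry as a factor the increase of attractiveness caused by one burglary. Hence $\lambda$ can be read as this increase, and $\Crate$ is then proportional to the actual rate of burglaries, with a factor independent of $\lambda$.

We use the spaces
\[
 E:=H^{5/4}(\Om),\qquad F:=H^{-1/4}(\Om):=(H^{1/4}(\Om))'.
\]
The space $E$ embeds in $W^{1,8/3}(\Om)$ and compactly in $C(\overline\Om)$, and $L^2(\Om)$ embeds compactly in $F$. Indicator functions of Lipschitz subdomains belong to $H^{1/4}(\Om)$, so closeness in $F$ implies closeness of the crime rates of districts. The phase space is
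\[
 \mathcal X:=\{(b,r)\in E\times L^2(\Om):\ a+\lambda b>0\text{ on }\overline\Om\}.
\]
Since $H^{7/4}\subset W^{1,8}$, the nonlinear terms map $\mathcal X$ smoothly into $F\times(H^{7/4})'$. By semilinear theory \cite[Ch.~3]{henry1981}, \eqref{eq:b}--\eqref{eq:r} generates a smooth local semiflow on $\mathcal X$. Its solutions are classical for $t>0$.

Two laws hold for every choice of the parameters.

\begin{proposition}\label{prop:laws}
Let $(A,\rho)$ be a bounded classical solution on $[0,\infty)$ with $\rho\ge0$ and $A>\Ast>0$. Then
\[
 \Bigl|\frac1T\int_0^T\!\!\int_\Om\Crate\dd x\dd t-Q\Bigr|\le\frac1T\sup_t\norm{r(t)}_{L^1},
 \qquad
 \limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_\Om\rho\dd x\dd t\le|\Om|.
\]
\end{proposition}

\begin{proof}
The first bound follows from $\frac{\mathrm d}{\mathrm dt}\int_\Om r=Q-\int_\Om\Crate$. For the second, divide \eqref{eq:b} by $b$ and use $A\ge\lambda b$. This gives $\frac{\mathrm d}{\mathrm dt}\int_\Om\log b\ge\int_\Om\rho-|\Om|$, and $\int_\Om\log b$ is bounded above.
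\end{proof}

We build the first law into the patterns to be realized. A \emph{target} is a triple $(X,M,c)$ with the following properties.
\begin{enumerate}[label=(T\arabic*)]
\item $X$ is a smooth compactly supported vector field on $\R^n$, with flow $\Phi_t$. For some $\nu\in(0,1)$, it satisfies $\xi\cdot DX(z)\xi\ge-\nu|\xi|^2$ for all $z,\xi\in\R^n$.
\item $M\subset\R^n$ is a compact domain with smooth boundary, and $X$ points strictly inward on $\partial M$.
\item $c$ is continuous and positive on $M\times\overline\Om$, and $\bar c(z):=\int_\Om c(z,x)\dd x$ satisfies
\begin{equation}\label{eq:balance}
 \frac1T\int_0^T\bar c(\Phi_tz)\dd t\longrightarrow Q\quad\text{as }T\to\infty,\text{ uniformly in }z\in M.
\end{equation}
\end{enumerate}
Here $c(z):=c(z,\cdot)$ is the crime map to be displayed in the state $z$. Every smooth vector field defined near $M$ satisfies (T1) after a cutoff and multiplication by a small constant. Condition \eqref{eq:balance} holds, for instance, if $\bar c\equiv Q$. It does not restrict how crime is distributed over the city.

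\begin{remark}\label{rem:lambda}
Some restriction on $\lambda$ cannot be avoided. Suppose that $\Crate$ is close to a periodic pattern whose total is not constant. Since $\frac{\mathrm d}{\mathrm dt}\int_\Om\rho=\lambda(Q-\int_\Om\Crate)$ and $\rho\ge0$, the mean of $\int_\Om\rho$ is at least a fixed multiple of $\lambda$. The second law then bounds $\lambda$ from above.
\end{remark}

\section{The response of the criminals}\label{sec:resp}

For given $b$, equation \eqref{eq:r} is linear in $r$. We regard it as a map from the past of $b$ to the present crime rate.

A \emph{history} is a function $b:(-\infty,0]\to E$. Let $[b]_t$ be its norm in $C^{1/8}([t-1,t];E)$, and set
\[
 \norm b_\gamma:=\sup_{t\le0}e^{\gamma t}[b]_t,\qquad\norm b:=\norm b_0,\qquad b_t(s):=b(t+s).
\]
Thus $b_t$ denotes a shift, never a derivative. Fix $L>0$. Let $\U$ be the set of real histories with $\norm b\le L$, and $\UC$ the set of complex histories with $\norm b\le2L$. We give $\UC$ the topology of locally uniform convergence on $(-\infty,0]\times\overline\Om$. By the Arzel\`a--Ascoli theorem, it is compact and metrizable. We also fix a small $\beta_0>0$, depending only on $\Om$ and $L$, such that
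\begin{equation}\label{eq:beta0}
 \beta_0|b(t,x)|\le\tfrac12\qquad\text{for all }b\in\UC.
\end{equation}
One further smallness condition on $\beta_0$, again involving only $\Om$ and $L$, appears in Lem.~\ref{lem:garding}.

A \emph{response} is a differentiable map $R:\U\to F$. We measure it by
\[
 \tn R:=\sup_{b\in\U}\Bigl(\norm{R(b)}_F+\sup_{0<\norm h<\infty}\frac{\norm{DR(b)h}_F}{\norm h_1}\Bigr).
\]
A map $R$ from $\UC$ to a Banach space is \emph{tame}, with constant $K$, if it is holomorphic on $\{\norm b<2L\}$, bounded by $K$, and
\[
 \norm{R(b)-R(\tilde b)}\le Ke^{-3T}\qquad\text{whenever }b=\tilde b\text{ on }[-T,0].
\]
Complex histories serve only to obtain the convergence of derivatives from the convergence of values, as follows.

\begin{lemma}\label{lem:tame}
\emph{(a)} If $R$ is tame, then $\norm{DR(b)h}\le C\norm h_1$ and $\norm{D^2R(b)(h,h)}\le C\norm h_1^2$ for $b\in\U$.

\emph{(b)} Let $R_k:\UC\to F$ be tame with a common constant. Suppose that $R_k\to R$ uniformly, or that $R_k(b_k)\to R(b)$ whenever $b_k\to b$ in $\UC$. Then $R$ is tame and $\tn{R_k-R}\to0$.
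\end{lemma}

\begin{proof}
Using a partition of unity in time, write $h=\sum_{m\ge0}h_m$, with $h_m$ supported in $[-m-1,-m+1]$ and $\norm{h_m}\le Ce^m\norm h_1$. For $m\ge l$, apply Cauchy's estimates to the function $(s,s')\mapsto R(b+sh_m+s'h_l)-R(b+s'h_l)$. This gives
\[
 \norm{DR(b)h_m}\le CKe^{-3m}\norm{h_m},\qquad
 \norm{D^2R(b)(h_m,h_l)}\le CKe^{-3m}\norm{h_m}\norm{h_l}.
\]
The same argument shows that the contribution of the tail $\sum_{m>N}h_m$ tends to zero as $N\to\infty$. Summing over $m$ and $l$ proves (a).

In (b), the second hypothesis implies the first because $\UC$ is compact. Hence $R$ is tame. With $\epsilon_k:=\sup_{\UC}\norm{R_k-R}_F$, Cauchy's estimates give
\[
 \norm{D(R_k-R)(b)h}_F\le C\norm h_1\sum_me^m\min\{\epsilon_k,Ke^{-3m}\},
\]
and the sum tends to zero.
\end{proof}

Tame maps arise from linear parabolic problems. Let $V\subset H\subset V'$ be a Gelfand triple, let $f\in V'$, and consider
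\begin{equation}\label{eq:abstract}
 \partial_tu+\fa(b(t);u,\cdot)=f,\qquad\text{where}\quad\re\fa(b;u,u)\ge c_0\norm u_V^2-C\norm u_H^2 .
\end{equation}
Here $c_0>0$, and the forms $\fa(b;\cdot,\cdot)$ are uniformly bounded on $V$ and holomorphic in $b$ on the ball of radius $2L$ in $E$. We say that the problem \emph{decays at rate} $\omega$ if its solutions with $f=0$ satisfy $\norm{u(t)}_H\le Ce^{-\omega(t-s)}\norm{u(s)}_H$ for $s\le t\le0$, uniformly in $b\in\UC$.

\begin{lemma}\label{lem:linear}
Suppose that \eqref{eq:abstract} decays at a rate $\omega\ge3$.

\emph{(a)} There is exactly one solution $u[b]$ that is bounded in $H$ on $(-\infty,0]$. The map $b\mapsto u[b](0)$ is tame. Its constant depends only on $\norm f_{V'}$ and on the constants in the coercivity and decay estimates.

\emph{(b)} Let $3\le\omega'<\omega$, and let $\fa_k\to\fa$ in the norm of forms on $V$, uniformly in $b$. For large $k$, the perturbed problems decay at rate $\omega'$ with a common constant, and $u_k[b](0)\to u[b](0)$ uniformly on $\UC$.
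\end{lemma}

\begin{proof}
On a bounded interval, Lions' theorem \cite{lionsmagenes} gives a unique solution with given initial value. It is holomorphic in $b$, since it is obtained by inverting a holomorphic family of isomorphisms. The energy estimate bounds the contribution of $f$ over each unit interval. By the decay, the solutions that start from zero at time $-T$ therefore converge as $T\to\infty$, uniformly in $b$, to a bounded solution, which is unique. If $b=\tilde b$ on $[-T,0]$, then $u[b]-u[\tilde b]$ solves the homogeneous problem there. This proves (a).

For (b), the energy estimate shows that the solution operators converge in norm on intervals of any fixed length $T$, uniformly in $b$. Choose $T$ with $Ce^{-\omega T}<e^{-\omega'T}$ and iterate to obtain the decay. The convergence then follows from the construction in (a).
\end{proof}

If $a\ge\lambda/\beta_0$, then $|\lambda b|\le a/2$ on $\UC$, and \eqref{eq:r} has the form \eqref{eq:abstract} with $V=H^1(\Om)$ and $H=L^2(\Om)$. When it decays at rate $3$, the response of the criminals is
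\begin{equation}\label{eq:Ra}
 R_a(b):=(a+\lambda b(0))\,r[b](0).
\end{equation}

\section{Approximation by a static attractiveness}\label{sec:approx}

A \emph{schedule} is a response of the form
\begin{equation}\label{eq:schedule}
 R_0(b)=Q\sum_{j=0}^{N-1}G_j\bigl(Zb(-\tau_j)\bigr),\qquad\sum_{j=0}^{N-1}\int_\Om G_j(z,x)\dd x=1\quad\text{for all }z,
\end{equation}
where $\tau_j\ge0$, the map $Z:E\to\R^n$ is bounded and linear, and the functions $G_j\in C^\infty(\R^n\times\overline\Om)$ are positive. Under a schedule, a criminal generated at time $t$ reads $z=Zb(t)$, and offends at time $t+\tau_j$ and place $x$ with probability density $G_j(z,x)$. The goal of this section is to approximate any schedule by a response $R_a$. We pass through two intermediate models.

\subsection{From schedules to networks}

A \emph{network} is a finite rooted tree with the following data. Each inner node $v$ has a site $y_v\in\Om$. Each leaf $w$ has a disc $D_w\Subset\Om$, called a \emph{trap}, with an entrance $x_w\in\partial D_w$. The closed traps are disjoint and contain no site, and $\mathcal T$ denotes their union. Each child $w$ of a node $v$ has a rate
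\[
 k_w(t)=\kappa_w\bigl(1+\beta_wb(t,y_v)\bigr),\qquad\kappa_w>0,\quad0\le\beta_w\le\beta_0,
\]
and $\sum_w\kappa_w\ge20$, where the sum runs over the children of $v$. Finally, there is a constant $\kappa\ge20$. The masses $m_v$, the fluxes $J_w$, and the density $r$ in the traps solve
\begin{equation}\label{eq:network}
\begin{gathered}
 m_v'=J_v-\sum_wJ_w,\qquad J_w=k_wm_v,\qquad J_{\rm root}=\int_{\Om\setminus\mathcal T}q_0\dd x,\\
 \partial_tr-\Delta r+\kappa r=q_0+J_w\delta_{x_w}\quad\text{in each trap }D_w,
\end{gathered}
\end{equation}
where $\Delta$ is the Neumann Laplacian of $D_w$. By \eqref{eq:beta0}, $\re k_w\ge\kappa_w/2$, so there is exactly one bounded solution on $(-\infty,0]$. The response of the network is $\kappa r(0)$, extended by zero outside $\mathcal T$.

\begin{lemma}\label{lem:network}
Every schedule is a limit in $\tn\cdot$ of responses of networks.
\end{lemma}

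\begin{proof}
\emph{Step 1: coins.} Evaluations at points of $\Om$ separate the elements of the reflexive space $E$, so they span a dense subspace of $E'$. We may therefore assume that $Zb$ is a linear function of $b(y_1),\dots,b(y_d)$. Set
\[
 p_i:=\frac{1+\beta_0b(y_i)}{2+\beta_0b(y_i)}.
\]
For real $b$, the number $p_i$ ranges in $[1/3,3/5]$, and $b(y_i)$ is a smooth function of $p_i$ there. Extend this function smoothly to $[0,1]$. Then $G_j(Zb)=H_j(p)$, where the $H_j$ are smooth and positive on $[0,1]^d\times\overline\Om$ and $\sum_j\int_\Om H_j=1$.

Toss $N_1$ coins of bias $p_i$ for each $i$. Let $P_\sigma(p)$ be the probability of the outcome $\sigma\in\{0,1\}^{dN_1}$, and let $\bar\sigma\in[0,1]^d$ be its vector of frequencies. The Bernstein polynomials $\sum_\sigma P_\sigma(p)H_j(\bar\sigma)$ converge to $H_j$ in $C^1([0,1]^d;L^2(\Om))$ as $N_1\to\infty$. Hence it suffices to approximate
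\[
 R_1(b)=Q\sum_\iota\pi_\iota\bigl(b(-\tau_\iota)\bigr)f_\iota .
\]
Here $\iota=(\sigma,j)$, $\tau_\iota=\tau_j$, $\pi_\iota=P_\sigma\int_\Om H_j(\bar\sigma)$, and $f_\iota$ is $H_j(\bar\sigma)$ normalized to unit mass.

The number $\pi_\iota$ is the probability of reaching the leaf $\iota$ of a decision tree in which the branch $w$ is taken with probability $k_w/\sum_{w'}k_{w'}$. Indeed, a coin is a node at $y_i$ with the two rates $1+\beta_0b(y_i)$ and $1$. The final choice of $j$ uses rates with $\beta_w=0$. Nodes whose rates do not depend on $b$ are placed at $y_1$.

\emph{Step 2: traps.} Replace $\pi_\iota(b(-\tau_\iota))$ by $\int_0^\infty\kappa e^{-\kappa t}\pi_\iota(b(-\tau_\iota-t))\dd t$. The resulting responses are uniformly tame. They converge uniformly to $R_1$ as $\kappa\to\infty$, because the histories in $\UC$ are equicontinuous. By Lem.~\ref{lem:tame}, we may fix a large $\kappa$.

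Take a grid of mesh $h$ and a small $\vartheta>0$. In each closed grid square $S\subset\Om$ that contains no site, place one disc of radius $\vartheta h$ for each $\iota$, all with disjoint closures. Split the leaf $\iota$ into one leaf for each of its discs, with constant probabilities proportional to $\int_Sf_\iota$. For fixed $\vartheta$, the corresponding mixture of uniform densities on the discs is bounded in $L^2$ and converges weakly to $f_\iota$ as $h\to0$. Hence it converges in $F$, and we may use it in place of $f_\iota$.

In a trap $D$, a flux $J$ produces the crime rate $\int_0^\infty\kappa e^{-\kappa t}J(-t)\,e^{t\Delta}\delta_x\dd t$. On the unit disc, $\norm{e^{t\Delta}\delta_x-|D|^{-1}}_{L^2}\le Ct^{-1/2}e^{-t}$. By scaling, on a disc of radius $\vartheta h$,
\[
 \int_0^\infty\norm{e^{t\Delta}\delta_x-|D|^{-1}}_{L^2}\dd t\le C\vartheta h .
\]
The sum of $\sup|J|$ over all leaves is bounded independently of $h$. Thus, replacing the uniform densities by the heat kernels changes the response by a tame map with constant $O(h)$. Finally, replacing $Q$ by $J_{\rm root}$ multiplies the response by $1-O(\vartheta^2)$. The source $q_0$ in the traps adds a term that is independent of $b$ and has norm at most $\norm{q_0}_{L^2(\mathcal T)}=O(\vartheta)$. We fix first $\vartheta$ and then $h$.

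\emph{Step 3: finite rates.} Multiply all rates of the decision tree by a large integer $N_2$. In front of each trap with delay $\tau>0$, insert a chain of $N_2$ nodes with one child each and constant rate $N_2/\tau$. This defines a network. At a decision node,
\[
 J_w(t)=\int_{-\infty}^tN_2k_w(t)\exp\Bigl(-N_2\int_s^t\sum_{w'}k_{w'}\Bigr)J_v(s)\dd s,
\]
and the kernel is bounded by $CN_2e^{-N_2(t-s)/C}$. A chain acts by convolution with a Gamma density of mean $\tau$ and variance $\tau^2/N_2$. For large $N_2$, all these kernels have bounded integrals against $e^{3(t-s)}$.

By induction along the tree, the fluxes are uniformly bounded, and they differ by at most $Ce^{-3(t+T)}$ for two histories that agree on $[-T,0]$. So the responses are uniformly tame. The same induction shows that, if $N_2\to\infty$ and the histories converge in $\UC$, then the fluxes converge locally uniformly to those of Step~2. Lem.~\ref{lem:tame} completes the proof.
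\end{proof}

\subsection{From networks to islands}

An \emph{island system} consists of finitely many disjoint smooth domains $D_i\Subset\Om$, the islands. The closures of two islands are either disjoint or meet in one closed arc, called a \emph{gate}, and the gates are disjoint. Let
\[
 \Sigma:=\bigcup_i\partial D_i,\qquad W:=\Om\setminus\bigcup_i\overline{D_i}.
\]
The system has three coefficients. The function $a_*$ is smooth and positive on each $\overline{D_i}$ and equals a constant $\kappa\ge20$ on $W$. The functions $g>0$ and $\alpha\ge1/\beta_0$ are smooth on $\overline\Om$, and $\alpha$ is constant near $\partial\Om$. The unknown $u=r/a_*^2$ belongs to $H^1(\Om\setminus\Sigma)$ and solves
\begin{equation}\label{eq:island}
 \int_{\Om\setminus\Sigma}a_*^2\bigl(\partial_tu\,\phi+\nabla u\cdot\nabla\phi+a_*u\phi\bigr)
 +\sum_{\text{gates }\Gamma}\int_\Gamma\frac g2(\alpha+b)[u][\phi]=\int_\Om q_0\phi
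\end{equation}
for all $\phi\in H^1(\Om\setminus\Sigma)$. Here $[\,\cdot\,]$ is the jump across $\Gamma$. The response is $a_*^3\,u[b](0)$, where $u[b]$ is the bounded solution of Lem.~\ref{lem:linear}.

\begin{lemma}\label{lem:island}
The response of every network is a limit in $\tn\cdot$ of responses of island systems that decay at a rate greater than $3$.
\end{lemma}

\begin{proof}
\emph{Step 1: a system with one-way gates.} Let $s>0$ be small, and let $\ell$ be a fixed small multiple of $s$. Give each inner node $v$ a \emph{chamber}, which is a disc of radius $s$ whose center tends to $y_v$ as $s\to0$. We take the closed chambers and traps to be disjoint. On the boundary of each chamber, mark disjoint arcs of length $\ell$: one inlet, and one outlet for each child. On each trap, mark an inlet of length $\ell$ centered at $x_w$.

Join each outlet to the inlet of the corresponding child by a \emph{corridor}. This is a smooth simply connected domain whose closure meets the other pieces exactly in these two arcs. The corridors can be drawn one at a time. Since a tree has no cycle, the pieces already drawn form disjoint closed topological discs, whose complement in $\Om$ is connected. We make the total area of the corridors less than $s$. Lastly, we attach one more smooth domain, the \emph{collector}, to the inlet of the root. It has no inlet, and we choose it so large that $|W|\le s$. These pieces are the islands. They form a tree whose root is the collector and whose leaves are the traps.

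Let $D$ be a corridor or the collector. Choose a smooth function $\chi$ on $\partial D$ with
\[
 \chi\le-1\text{ on the inlet},\qquad\chi\le0\text{ off the outlet},\qquad\chi\le2,\qquad\int_{\partial D}\chi=\frac\ell2 .
\]
With $\Lambda:=\ell^{-2}$, let $\psi$ solve $\Delta\psi=\Lambda\ell/(2|D|)$ in $D$ and $\partial_{\mathbf n}\psi=\Lambda\chi$ on $\partial D$. Set $\psi=0$ elsewhere, and consider
\begin{equation}\label{eq:oneway}
 \partial_tr=\diver(\nabla r-r\nabla\psi)-\kappa\mathbf 1_{\mathcal T\cup W}\,r+q_0\qquad\text{in }\Om\setminus\Sigma .
\end{equation}
There is no flux through $\partial\Om$ or $\Sigma$, except through the gates. There, the flux density from the upstream island $D$ to its child is
\begin{equation}\label{eq:flux}
 j=\begin{cases}2\Lambda r&\text{if $D$ is a corridor or the collector},\\
 \kappa_w(1+\beta_wb)\,|D|\,r/\ell&\text{at the outlet $w$ of a chamber},\end{cases}
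\end{equation}
where $r$ is the trace from $D$.

\emph{Step 2: bounds independent of $s$.} For a gate $\Gamma$, let $\hat J:=(\ell\int_\Gamma|j|^2)^{1/2}$, so that $\int_\Gamma|j|\le\hat J$. In this step, $\norm\cdot$ is the norm of $L^2(D)$. We claim that each island $D$ has an energy $\se$ with
\begin{equation}\label{eq:piece}
 \se'+8\se+C^{-1}\sum\hat J_{\rm out}^2\le C\hat J_{\rm in}^2+C.
\end{equation}
The constant is independent of $s$ and $b\in\UC$, and the last term is absent for the homogeneous problem.

In a corridor or the collector, test \eqref{eq:oneway} with $\bar r$. The drift contributes $\frac12\int_D\Delta\psi\,|r|^2-\frac\Lambda2\int_{\partial D}\chi|r|^2$. Therefore
\[
 \frac12\frac{\mathrm d}{\mathrm dt}\norm r^2+\frac{\Lambda\ell}{4|D|}\norm r^2+\Lambda\int_{\rm out}|r|^2
 \le\frac1{2\Lambda}\int_{\rm in}|j|^2+\norm{q_0}\norm r .
\]
For $\se:=2\Lambda\ell\norm r^2$, this gives
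\[
 \se'+\frac{\Lambda\ell}{4|D|}\se+\hat J_{\rm out}^2\le2\hat J_{\rm in}^2+8|D|\norm{q_0}^2 .
\]
Since $\Lambda\ell\to\infty$, we obtain \eqref{eq:piece}.

In a chamber, set $\se:=|D|\norm r^2$, $N_D^2:=|D|\norm{\nabla r}^2$, and $m:=\int_Dr$. For each of its gates $\Gamma$, let $m_\Gamma:=|D|(\ell^{-1}\int_\Gamma|r|^2)^{1/2}$. The rescaled Poincar\'e and trace inequalities give
\begin{equation}\label{eq:mixing}
 \bigl|\se^{1/2}-|m|\bigr|+\Bigl(\frac1\ell\int_\Gamma\bigl||D|r-m\bigr|^2\Bigr)^{1/2}\le CsN_D .
\end{equation}
In particular, $|m_\Gamma-\se^{1/2}|\le CsN_D$. Testing with $|D|\bar r$ and using \eqref{eq:beta0}, we find
\[
 \tfrac12\se'+N_D^2+\tfrac12\sum_w\kappa_wm_{\Gamma_w}^2\le\hat J_{\rm in}m_{\Gamma_{\rm in}}+Cs^2\se^{1/2}.
\]
We have $\sum_w\kappa_w\ge20$ and $\hat J_w\le\frac32\kappa_wm_{\Gamma_w}$. For small $s$, this gives \eqref{eq:piece} with the additional term $N_D^2$ on the left.

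In a trap, set $\se:=\norm{(1-\Delta)^{-1/16}r}^2$, the squared norm in $H^{-1/8}(D)$. Test with $(1-\Delta)^{-1/8}\bar r$ and use $H^{9/8}\subset L^\infty$. This gives
\[
 \tfrac12\se'+\norm{(1-\Delta)^{7/16}r}^2+(\kappa-1)\se\le C(\hat J_{\rm in}+1)\norm{(1-\Delta)^{7/16}r},
\]
which implies \eqref{eq:piece}.

Add the inequalities \eqref{eq:piece} with fixed weights that decrease quickly enough along the tree. The weighted sum $\se_{\rm tot}$ of the energies satisfies
\begin{equation}\label{eq:total}
 \se_{\rm tot}'+8\se_{\rm tot}+C^{-1}\Bigl(\sum\hat J^2+\sum N_D^2\Bigr)\le C,
\end{equation}
with zero on the right for the homogeneous problem. The set $W$ is decoupled. The bounded solution there does not depend on $b$, and $\norm{\kappa r}_{L^2(W)}\le\norm{q_0}_{L^2(W)}\to0$.

For fixed $s$, the same argument applies with the $L^2$ energy in the traps. Hence \eqref{eq:oneway} decays at rate $4$ in $L^2(\Om)$. By \eqref{eq:total}, applied to its bounded solutions and their differences, the responses $\kappa\mathbf 1_{\mathcal T\cup W}\,r(0)\in F$ are tame uniformly in $s$.

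\emph{Step 3: the limit $s\to0$.} Let $s\to0$ along a sequence, and let the histories converge to $b$ in $\UC$. By \eqref{eq:total}, along a subsequence, the total fluxes $\int_\Gamma j$ converge weakly in $L^2_{\rm loc}(-\infty,0]$. The masses of the chambers converge locally uniformly to bounded functions $m_v$. By \eqref{eq:flux} and \eqref{eq:mixing}, the limit flux through the outlet $w$ is $k_wm_v$.

The mass in a corridor or in the collector is $O(\ell^{1/2})$. By mass balance, each corridor therefore has the same limit flux at both ends, and the collector delivers $\int_{\Om\setminus\mathcal T}q_0$. At the inlet $\Gamma$ of a trap, $\int_\Gamma j\phi=\phi(x_w)\int_\Gamma j+O(\ell\hat J)$ for smooth $\phi$. Testing with the Neumann eigenfunctions of the traps, we see that the limit is the bounded solution of \eqref{eq:network}, and that $r(0)$ converges weakly in each trap. Since $r(0)$ is bounded in $H^{-1/8}(D_w)$, the responses converge in $F$. By Lem.~\ref{lem:tame}, they converge in $\tn\cdot$. We fix a small $s$.

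\emph{Step 4: two-way gates.} Let $0<\delta<\beta_0$. Set $a_*=\kappa$ on $\mathcal T\cup W$. On any other island $D_i$, set $a_*=\delta^{n_i}e^{\psi/2}$, where $n_i\ge1$ is the height of $D_i$ in the tree. Each flux in \eqref{eq:flux} has the form $k(1+\beta b)r_-$, where $-$ and $+$ refer to the upstream and downstream sides. Choose $\alpha$ and $g$ so that, on the gate,
\[
 \alpha=1/\max\{\beta,\delta\},\qquad g\alpha/2=k\,a_{*,-}^2 .
\]
In the variable $r$, the flux in \eqref{eq:island} is then
\[
 k\bigl(1+\max\{\beta,\delta\}\,b\bigr)\bigl(r_--(a_{*,-}/a_{*,+})^2r_+\bigr),
\]
and $a_{*,-}/a_{*,+}=O(\delta)$. Moreover, $a_*^2\nabla u=\nabla r-r\nabla\psi$, and $a_*=O(\delta)$ outside $\mathcal T\cup W$. Thus the forms of \eqref{eq:island} and \eqref{eq:oneway} differ by $O(\delta)$. We conclude by Lems.~\ref{lem:linear}(b) and~\ref{lem:tame}.
\end{proof}

\subsection{From islands to a smooth static attractiveness}

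Fix an island system. With $d(x):=\operatorname{dist}(x,\Sigma)$, define the Lipschitz function
\begin{equation}\label{eq:valley}
 a:=\lambda\alpha+\min\Bigl\{a_*,\frac{\varsigma d}\lambda\Bigr\},\qquad
 \varsigma:=\begin{cases}g&\text{on the islands},\\ \lambda^{1/3}&\text{on }W.\end{cases}
\end{equation}
It has a V-shaped valley along $\Sigma$, and at the bottom it is comparable to $\lambda b$. We call $\mathcal R:=\{\varsigma d<\lambda a_*\}$ the \emph{ramp}. Note that $a\ge\lambda/\beta_0$.

Set $u=r/a^2$ and $\theta:=A/a=1+\lambda b/a$, so that $|\theta-1|\le\frac12$. Then \eqref{eq:r} corresponds to the form
\[
 \fa(b;u,\phi)=\int_\Om a^2(\nabla u-2u\nabla\log\theta)\cdot\nabla\bar\phi+a^3\theta u\bar\phi
\]
in the space $H=L^2(\Om;a^2\dd x)$. Let
\[
 \En(u):=\int_\Om a^2|\nabla u|^2,\qquad\Ma(u):=\sum_i\int_{D_i}a^2|u|^2,\qquad\norm u_V^2:=\En(u)+\norm u_H^2 .
\]
In this subsection, $C$ may depend on the island system, but not on $\lambda$ or $b$. The constant $C_0$ depends only on $\Om$ and $L$.

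\begin{lemma}\label{lem:garding}
If $\beta_0$ is small enough, depending only on $\Om$ and $L$, then for all small $\lambda$ and $y$ and all $u\in H^1(\Om)$,
\begin{gather}
 \int_{\{d<y\}\setminus W}|u|^2\le Cy\,(\En+\Ma),\qquad\int_{W\cap\mathcal R}|u|^2\le C\lambda^{1/3}(\En+\Ma),\label{eq:collar}\\
 \int_\Om a^2|\nabla\log\theta|^2|u|^2\le\tfrac1{32}\norm u_V^2+C\Ma,\label{eq:drift}\\
 \re\fa(b;u,u)\ge\tfrac12\En+5\norm u_H^2-C\Ma.\label{eq:garding}
\end{gather}
\end{lemma}

\begin{proof}
Up to a null set, a neighborhood of $\Sigma$ is a disjoint union of normal segments. Each starts on some $\partial D_i$, and $d$ equals the arclength $y$ along it. In a small enough neighborhood, the Jacobian of these coordinates is close to one, and $g$ varies along each segment by at most a factor of two. On a segment,
\begin{equation}\label{eq:ray}
 |u(y)-u(y')|^2\le\Bigl|\int_y^{y'}a^{-2}\Bigr|\int a^2|\partial_yu|^2 .
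\end{equation}
Inside an island, $\int_0^ya^{-2}\le2\beta_0/g+Cy$, with $g$ evaluated at the base point. Fix a small $y_1$, and average \eqref{eq:ray} over $y'\in(y_1,2y_1)$, where $a\ge a_*$ for small $\lambda$. This gives the first bound in \eqref{eq:collar}. For $y=0$, it gives
\begin{equation}\label{eq:trace}
 \beta_0\int_\Sigma g|u|^2\le C_0\beta_0^2\En+C\Ma .
\end{equation}
In $W\cap\mathcal R$, the segments have length at most $\kappa\lambda^{2/3}$, and $\int a^{-2}\le\beta_0\lambda^{-1/3}$. So \eqref{eq:ray} with $y'=0$ and \eqref{eq:trace} give the second bound in \eqref{eq:collar}.

For constant $\varsigma$, let $h(y)=\lambda/\beta_0+\varsigma y/\lambda$, so that $\varsigma^2h^{-2}=-(\lambda\varsigma/h)'$. Integration by parts and Young's inequality give, for every $y_2>0$,
\[
 \int_0^{y_2}\frac{\varsigma^2}{h^2}|u|^2\dd y\le2\beta_0\varsigma|u(0)|^2+4\lambda^2\int_0^{y_2}|\partial_yu|^2\dd y .
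\]
For small $\lambda$, we have $\lambda|\nabla a|\le2\varsigma$ and $\varsigma\le g$ on the ramp. Also, $\lambda\le\beta_0a$ everywhere. Off the ramp, $a$ is bounded below and $\nabla a$ is bounded. Together with \eqref{eq:trace}, this yields
\[
 \int_\Om\frac{\lambda^2|\nabla a|^2}{a^2}|u|^2\le C_0\beta_0^2\En+C\Ma+C\lambda^2\norm u_H^2 .
\]
By the H\"older and Sobolev inequalities on $\Om$,
\[
 \lambda^2\int_\Om|\nabla b|^2|u|^2\le\norm{\nabla b}_{L^{8/3}}^2\norm{\lambda u}_{L^8}^2\le C_0\norm{\lambda u}_{H^1}^2\le C_0\beta_0^2\norm u_V^2 .
\]
Since $a|\nabla\log\theta|\le2\lambda|\nabla b|+2|b|\lambda|\nabla a|/a$, the left-hand side of \eqref{eq:drift} is at most $(C_0\beta_0^2+C\lambda^2)\norm u_V^2+C\Ma$. We require $C_0\beta_0^2\le1/64$, and \eqref{eq:drift} follows.

By \eqref{eq:drift}, the drift term in $\fa(b;u,u)$ has modulus at most $\frac14\En+\frac18\norm u_V^2+C\Ma$. By \eqref{eq:collar} and $\kappa\ge20$, the last term has real part at least
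\[
 10\int_{W\setminus\mathcal R}a^2|u|^2\ge10\norm u_H^2-C\Ma-C\lambda^{1/3}\En .
\]
This proves \eqref{eq:garding}.
\end{proof}

By \eqref{eq:collar}, $\norm u_{L^2(\Om)}\le C\norm u_V$. Hence the source $q_0$ is bounded in $V'$, uniformly in $\lambda$. The next lemma shows that the valleys act as the gates in \eqref{eq:island}.

\begin{lemma}\label{lem:limit}
Let $\lambda_k\to0$ and $b_k\to b$ in $\UC$. Let $a^2u_k$ solve \eqref{eq:r} on $[-T,0]$, with $\norm{u_k(-T)}_H$ bounded. Then there are a subsequence and a solution $u$ of \eqref{eq:island} such that $u_k\to u$ in $L^2((-T,0)\times\bigcup_iD_i)$, and $au_k(t)\rightharpoonup a_*u(t)$ in $L^2(\Om)$ for every $t\in[-T,0]$. The same holds for the homogeneous problems.
\end{lemma}

\begin{proof}
By \eqref{eq:garding}, $u_k$ is bounded in $L^\infty(H)\cap L^2(V)$. By \eqref{eq:drift}, the fields
\[
 \mathbf f_k:=a(\nabla u_k-2u_k\nabla\log\theta)
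\]
are bounded in $L^2((-T,0)\times\Om)$. Away from $\Sigma$, we have $a\to a_*$ in $C^1$ and $\nabla\log\theta\to0$ in $L^{8/3}$. By the Aubin--Lions lemma, a subsequence converges away from $\Sigma$ to some $u\in L^2(H^1(\Om\setminus\Sigma))$. The convergence is weak in $L^2(H^1)$, strong in $L^2(L^2)$, and weak in $L^2$ at each time. With \eqref{eq:collar} and the bound in $H$, this gives the stated convergences, as well as $\mathbf f_k\rightharpoonup a_*\nabla u$.

It remains to verify \eqref{eq:island}. It suffices to take $\phi$ smooth up to the boundary on each component of $\Om\setminus\Sigma$, and zero near the endpoints of the gates. Such functions are dense in $H^1(\Om\setminus\Sigma)$: truncate, multiply by logarithmic cutoffs at the finitely many endpoints, and then mollify.

We modify $\phi$ to obtain $\phi_k\in H^1(\Om)$. Along the part of $\Sigma$ that borders $W$, remove the jump by linear interpolation in the strip $\{0<d<\lambda^{5/3}\}\cap W$. There $a\le C\lambda$, so this strip contributes $O(\lambda^{1/3})$ to $\En(\phi_k)$.

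Near a gate, let $\xi$ be the arclength, $y$ the signed distance, and $Y:=g(\xi)y/\lambda^2$. Jumps are taken in the direction of increasing $y$. Let $\chi$ be any smooth function that equals $0$ near $-\infty$ and $1$ near $+\infty$, and set
\[
 \phi_k:=\phi+\bigl(\chi(Y)-\mathbf 1_{\{Y>0\}}\bigr)[\phi](\xi).
\]
Up to bounded terms, $\nabla\phi_k$ equals $\lambda^{-2}g\chi'(Y)[\phi]\nabla y$ near the gate. For bounded $Y$, we have $a=\lambda(\alpha+|Y|+o(1))$. Hence $\En(\phi_k)$ is bounded.

Let $U_k(t,\xi,Y):=u_k(t,\xi,y)$. By the energy bound and \eqref{eq:ray}, $U_k$ and $\partial_YU_k$ are locally bounded in $L^2$. Let $U$ be a weak limit. The part of $\mathbf f_k$ that contains $\nabla b_k$ is negligible on the support $S_k$ of $\chi'(Y)[\phi]$. Indeed, its norm in $L^2(S_k)$ is at most
\[
 C\norm{\nabla b_k}_{L^{8/3}}\norm{\lambda u_k}_{L^9}|S_k|^{1/72}\le C\norm{u_k}_V|S_k|^{1/72}.
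\]
Changing variables from $y$ to $Y$, we obtain, in the sense of distributions in $t$,
\[
 \int_\Om\mathbf f_k\cdot a\nabla\phi_k\longrightarrow\int_{\Om\setminus\Sigma}a_*^2\nabla u\cdot\nabla\phi+\sum_\Gamma\int_\Gamma\int_\R\mathsf j\,\chi'(Y)[\phi]\dd Y\dd\xi,
\]
where, with $\Theta:=1+b/(\alpha+|Y|)$,
\[
 \mathsf j:=g(\alpha+|Y|)^2(\partial_YU-2U\partial_Y\log\Theta)=g(\alpha+b+|Y|)^2\,\partial_Y(U/\Theta^2).
\]
The other terms of the weak formulation converge to the corresponding terms of \eqref{eq:island}, which do not depend on $\chi$. Therefore $\mathsf j$ does not depend on $Y$.

Finally, apply \eqref{eq:ray} to $y=\lambda^2Y/g$ and a point $y'$ on the same side. Average over $|y'|\in(y_1,2y_1)$, let $k\to\infty$, and then let $y_1\to0$. Since $|\int_y^{y'}a^{-2}|\le C(|Y|^{-1}+y_1)$, we find that $U$ tends to the traces $u_\pm$ as $Y\to\pm\infty$. Consequently,
\[
 [u]=\mathsf j\int_\R\frac{\mathrm dY}{g(\alpha+b+|Y|)^2}=\frac{2\,\mathsf j}{g(\alpha+b)},
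\]
which gives the gate term in \eqref{eq:island}.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $R_0$ be a schedule, and let $L,\varepsilon>0$. For every sufficiently small $\lambda>0$, there is an admissible $a\ge\lambda/\beta_0$ such that \eqref{eq:r} decays at rate $3$ and $\tn{R_a-R_0}\le\varepsilon$.
\end{theorem}

\begin{proof}
By Lems.~\ref{lem:network} and~\ref{lem:island}, it suffices to approximate the response of an island system that decays at a rate $\omega\in(3,4]$. Define $a$ by \eqref{eq:valley}, and fix $\omega'\in(3,\omega)$.

Let $\lambda_k\to0$ and $b_k\in\UC$, and let $u_k$ be homogeneous solutions with $\norm{u_k(-T)}_H=1$. By \eqref{eq:garding},
\[
 \norm{u_k(0)}_H^2\le e^{-10T}+C\int_{-T}^0e^{10t}\Ma(u_k(t))\dd t .
\]
By Lem.~\ref{lem:limit} and the decay of the island system, the upper limit of the right-hand side is at most $Ce^{-2\omega T}$, with $C$ independent of $T$. Fix $T$ so that this is less than $e^{-2\omega'T}$. Then, for all small $\lambda$, the evolution over any interval of length $T$ contracts by the factor $e^{-\omega'T}$. Thus \eqref{eq:r} decays in $H$ at rate $\omega'$, uniformly in $\lambda$.

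By Lem.~\ref{lem:linear}(a), the responses $R_a(b)=a^3\theta\,u[b](0)$ are uniformly tame with values in $L^2(\Om)$. Let $\lambda_k\to0$ and $b_k\to b$. By Lem.~\ref{lem:limit} and a diagonal argument, $u[b_k]$ converges to the bounded solution of \eqref{eq:island}. The responses converge weakly in $L^2$, hence in $F$. By Lem.~\ref{lem:tame}, $R_a$ converges in $\tn\cdot$ to the response of the island system as $\lambda\to0$.

Now fix a small $\lambda$. The function $a$ is constant near $\partial\Om$, so we may extend it by this constant and mollify it. The mollified functions are admissible, are at least $\lambda/\beta_0$, and converge to $a$ in $W^{1,8/3}$. Hence the forms of \eqref{eq:r}, in the variable $r$, converge in norm on $H^1(\Om)$, uniformly in $b$. We conclude by Lems.~\ref{lem:linear}(b) and~\ref{lem:tame}.
\end{proof}

\section{Universality of the crime dynamics}\label{sec:univ}

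We now couple the criminals back to the attractiveness. The schedule has two tasks. It must display the crime map $c(z)$, and it must advance the state $z$, which is stored in $n$ eigenmodes of $\Leta$.

\begin{theorem}\label{thm:main}
Let $\Om$, $\eta$, and $q_0$ be as in Sec.~\ref{sec:pd}. Let $(X,M,c)$ be a target, $\gamma\in(\nu,1)$, and $\varepsilon>0$. There is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$, there are an admissible $\Ast$, a $C^1$ embedding $\Psi:M\to\mathcal X$, and a vector field $\tilde X$ with flow $\tilde\Phi_t$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{\tilde X-X}_{C^1(\R^n)}\le\varepsilon$, and $\tilde X$ points strictly inward on $\partial M$. For every $\zeta\in M$, the curve $t\mapsto\Psi(\tilde\Phi_t\zeta)$, $t\ge0$, is a classical solution of \eqref{eq:b}--\eqref{eq:r} with $A>\Ast$ and $\rho>0$.
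\item The normalized crime rate in the state $\Psi(\zeta)$ satisfies
\[
 \norm{\Crate-c(\zeta)}_{H^{-1/4}(\Om)}\le\varepsilon\qquad\text{for every }\zeta\in M.
\]
\item There are $d_0,C>0$ such that every solution that starts at a distance $d\le d_0$ from $\Psi(M)$ in $\mathcal X$ is global. For $t\ge1$, it stays within $Cde^{-\gamma t}$ of a solution on $\Psi(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: displaying the crime maps.} The set $\Phi_{-1}(M)$ is a neighborhood of $M$. Extend $c$ to a positive continuous function on $\R^n\times\overline\Om$ that equals $Q/|\Om|$ for $z\notin\Phi_{-1}(M)$. Each orbit spends at most one unit of time in $\Phi_{-1}(M)\setminus M$, so \eqref{eq:balance} holds uniformly on $\R^n$. Using Riemann sums, choose $N$ and $\tau$ such that $N^{-1}\sum_{i<N}\bar c(\Phi_{i\tau}z)$ is uniformly close to $Q$.

Next, replace $c$ by a uniformly close function that is smooth in $z$, is constant in $z$ outside a ball, and takes values in the span $E_0$ of finitely many Neumann eigenfunctions of $\Leta$. This is possible because the eigenfunctions span a dense subspace of $C(\overline\Om)$. We include the constants in $E_0$. Set
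\[
 G_j^0(z):=\frac{c(\Phi_{j\tau}z)}{\sum_{i<N}\bar c(\Phi_{i\tau}z)},\qquad
 S[z](t):=Q\sum_{j<N}G_j^0\bigl(z(t-j\tau)\bigr),
\]
where $z(\cdot)$ is a path in $\R^n$. In words, each criminal draws a time and a place from the predicted future of the target. Along an orbit $z(t)=\Phi_t\zeta$, every numerator in $S[z](0)$ equals $c(\zeta)$, and every denominator, divided by $N$, is close to $Q$. We can therefore make the above choices so that, for the original $c$,
\begin{equation}\label{eq:display}
 \norm{S[\Phi_\cdot\zeta](0)-c(\zeta)}_F\le\varepsilon/3\qquad\text{for }\zeta\in M.
\end{equation}
Moreover, $S[z]\ge c_1>0$ for all paths $z$.

\emph{Step 2: storing the state.} Let $\varphi_1,\dots,\varphi_n$ be orthonormal eigenfunctions of $\Leta$ that are orthogonal to $E_0$. For $\delta>0$, define
\[
 Iz:=\delta\sum_iz_i\varphi_i,\qquad Zf:=\delta^{-1}\bigl(\langle f,\varphi_i\rangle\bigr)_{i=1}^n,\qquad\Pi:=1-IZ .
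\]
Let $\mathcal B$ be a closed ball whose interior contains $M$ and the support of $X$. Set $G_j=G_j^0$ for $j\ge1$, and
\[
 G_0(z):=G_0^0(z)+Q^{-1}\bigl(IX(z)+\Leta Iz\bigr)\qquad\text{for }z\in\mathcal B,
\]
with the added term cut off outside $\mathcal B$. The added term has mean zero and size $O(\delta)$. Fix $\delta$ so small that $G_0>0$, and that $|Iz|\le c_1/3$ and $\norm{IX(z)+\Leta Iz}_F\le\varepsilon/3$ on $\mathcal B$. With $\tau_j=j\tau$, we obtain a schedule $R_0$.

As long as $z=Zb$ lies in $\mathcal B$, the equation $\partial_tb+\Leta b=R_0(b_t)+f(t)$ is equivalent to
\[
 z'=X(z)+Zf,\qquad(\partial_t+\Leta)\Pi b=S[z]+\Pi f .
\]
Let $\chi$ be a smooth cutoff that equals one near $M$ and is supported in the interior of $\mathcal B$. For $\zeta\in\mathcal B$ and bounded continuous $f:(-\infty,0]\to F$, define the history $b=\mathcal G(\zeta,f)$ by
\begin{equation}\label{eq:G}
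\begin{gathered}
 z'=X(z)+\chi(z)Zf,\qquad z(0)=\zeta,\\
 b(t)=Iz(t)+\int_{-\infty}^te^{-(t-s)\Leta}\bigl(S[z]+\Pi f\bigr)(s)\dd s .
\end{gathered}
\end{equation}
The path $z$ stays in $\mathcal B$, and $Zb=z$.

Fix $\nu<\nu'<\gamma<\gamma'<\gamma''<1$ with $\gamma'\le2\gamma$. We consider only those $f$ with $\sup\norm f_F\le\varepsilon_1$. Here $\varepsilon_1$ is so small that $X+\chi Zf(t)$ points strictly inward on $\partial M$ and satisfies the inequality in (T1) with $\nu'$. We also require that the term with $\Pi f$ in \eqref{eq:G} be at most $c_1/3$ in modulus. Then $b\ge c_1/3$ by the maximum principle. We have
\[
 \norm{e^{-t\Leta}}_{F\to E}\le Ct^{-3/4}e^{-\gamma''t},\qquad
 \norm{(e^{-h\Leta}-1)e^{-t\Leta}}_{F\to E}\le Ch^{1/8}t^{-7/8}e^{-\gamma''t}.
\]
Write $\norm f_\mu:=\sup_{t\le0}e^{\mu t}\norm{f(t)}_F$. These bounds and Gronwall's inequality, applied backward in time, give constants $L$ and $C_1$ such that
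\begin{equation}\label{eq:Gbounds}
 \norm{\mathcal G(\zeta,f)}\le\frac L2,\qquad
 \norm{\mathcal G(\zeta,f)-\mathcal G(\tilde\zeta,\tilde f)}_\mu\le C_1\bigl(|\zeta-\tilde\zeta|+\norm{f-\tilde f}_\mu\bigr)
\end{equation}
for $\mu\in\{\gamma,\gamma'\}$.

Only now do we choose $\Ast$. Apply Th.~\ref{thm:approx} with this $L$ and an accuracy $\varepsilon_2\le\min\{\varepsilon_1/2,1/(2C_1)\}$, to be reduced below. This gives $\lambda_0$ and, for each $\lambda<\lambda_0$, a function $a=\Ast$. Let $\Err:=R_a-R_0$. In what follows, $C_2$ is independent of $\varepsilon_2$, $\lambda$, and $a$, while $C$ may depend on them.

\emph{Step 3: the invariant manifold.} For $b\in\U$, the function $t\mapsto\Err(b_t)$ is continuous, because $r[b_t](0)=r[b](t)$. Since $\U$ is convex,
\[
 \norm{\Err(b_t)-\Err(\tilde b_t)}_F\le\varepsilon_2\norm{b_t-\tilde b_t}_1\le\varepsilon_2e^{-\mu t}\norm{b-\tilde b}_\mu .
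\]
The set $\U$ is complete for $\norm\cdot_\gamma$. By \eqref{eq:Gbounds}, the equation
\begin{equation}\label{eq:fixed}
 b=\mathcal G\bigl(\zeta,\,t\mapsto\Err(b_t)\bigr)
\end{equation}
has a unique solution $b^\zeta\in\U$, and $\norm{b^\zeta-b^{\tilde\zeta}}_\gamma\le2C_1|\zeta-\tilde\zeta|$.

To differentiate in $\zeta$, let $v:=b^{\zeta+\xi}-b^\zeta$. Then $\norm{v_t}_1\le C\min\{1,|\xi|e^{-\gamma t}\}$. The derivative $D\Err$ extends by continuity to histories of finite $\norm\cdot_{\gamma'}$ norm, since these are $\norm\cdot_1$-limits of their cutoffs. The linearization of \eqref{eq:G}--\eqref{eq:fixed} at $b^\zeta$ obeys the estimates above, so it is a contraction in both $\norm\cdot_\gamma$ and $\norm\cdot_{\gamma'}$. Let $h$ be its solution with datum $\xi$.

By Lem.~\ref{lem:tame}(a) and the smoothness of $X$, $\chi$, and the $G_j$, the history $v$ solves the same linear equations up to remainders of size
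\[
 C\min\{1,|\xi|e^{-\gamma t}\}^2\le C|\xi|^{\gamma'/\gamma}e^{-\gamma't}.
\]
Hence $\norm{v-h}_1\le\norm{v-h}_{\gamma'}\le C|\xi|^{\gamma'/\gamma}$, uniformly in $\zeta$. By Lems.~\ref{lem:tame}(a) and~\ref{lem:linear}(a), the maps
\[
 \Psi(\zeta):=\bigl(b^\zeta(0),r[b^\zeta](0)\bigr),\qquad\tilde X(\zeta):=X(\zeta)+\chi(\zeta)Z\Err(b^\zeta)
\]
have first-order expansions with the same uniform remainder. They are therefore $C^1$, and $\norm{\tilde X-X}_{C^1}\le C_2\varepsilon_2$. Since $Zb^\zeta(0)=\zeta$, the map $\Psi$ is an embedding.

Let $z(t)=Zb^\zeta(t)$. By uniqueness in \eqref{eq:fixed}, $(b^\zeta)_t=b^{z(t)}$ for $t\le0$. Thus $z'=\tilde X(z)$. It follows that $b(t):=b^{\tilde\Phi_t\zeta}(0)$ satisfies $b_t=b^{\tilde\Phi_t\zeta}$ for all $t\in\R$. If $\zeta\in M$, then $\chi(\tilde\Phi_t\zeta)=1$ on an open interval that contains $[0,\infty)$. On this interval, $\partial_tb+\Leta b=R_a(b_t)$, so $\Psi(\tilde\Phi_t\zeta)$ is a classical solution of \eqref{eq:b}--\eqref{eq:r}. We already know that $b>0$. The function $r[b]$ is a limit of nonnegative solutions, and it is positive by the strong maximum principle. This proves (i) for small $\varepsilon_2$.

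The crime rate in the state $\Psi(\zeta)$ is
\[
 R_a(b^\zeta)=S[\tilde\Phi_\cdot\zeta](0)+IX(\zeta)+\Leta I\zeta+\Err(b^\zeta).
\]
The flows $\tilde\Phi_t$ and $\Phi_t$ differ by at most $C_2\varepsilon_2$ for $t\in[-N\tau,0]$. So (ii) follows from \eqref{eq:display} for small $\varepsilon_2$. We also take $\varepsilon_2$ so small that $\tilde X$ satisfies the inequality in (T1) with $\nu'$.

\emph{Step 4: attraction.} Let $(b,r)$ start at a small distance $d$ from $\Psi(\zeta)$, with $\zeta\in M$, and let $b^*(t)=b^{\tilde\Phi_t\zeta}(0)$. By the smoothness of the semiflow, the solution exists on $[0,2]$ and stays within $Cd$ of $\Psi(\tilde\Phi_t\zeta)$. Moreover, $b-b^*=O(d)$ in $C^{1/8}([\frac12,2];E)$. Using a cutoff in time, form a function $\hat b$ that equals $b^*$ for $t\le\frac12$ and $b$ for $t\ge1$. Let $z=Z\hat b$. For small $d$, the point $z(1)$ lies in the interior of $M$.

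Consider the maximal interval $[1,t_*)$ on which the solution exists, $\norm{\hat b_t}<L$, and $z(t)\in M$. On it, $r-r[\hat b]$ solves the homogeneous version of \eqref{eq:r}, and it is $O(d)$ at $t=1$. Hence it is $O(de^{-3t})$. It follows that
\begin{equation}\label{eq:glued}
 \hat b_t=\mathcal G\bigl(z(t),\,s\mapsto\Err(\hat b_{t+s})+f(t+s)\bigr)\qquad\text{for }1\le t<t_*,
\end{equation}
where $f(s)=0$ for $s\le\frac12$ and $\norm{f(s)}_F\le Cde^{-3s}$. For small $d$, the second argument of $\mathcal G$ is bounded by $\varepsilon_1$. So $\norm{\hat b_t}\le L/2$, and $z$ cannot reach $\partial M$. In addition, $r$ is bounded in $L^2$ and $A\ge a/2$. Therefore $t_*=\infty$.

Comparing \eqref{eq:glued} with \eqref{eq:fixed} gives $\norm{\hat b_t-b^{z(t)}}_\gamma\le2C_1\norm{f_t}_\gamma\le Cde^{-\gamma t}$. Consequently,
\[
 \norm{(b,r)(t)-\Psi(z(t))}_{\mathcal X}+|z'(t)-\tilde X(z(t))|\le Cde^{-\gamma t}\qquad\text{for }t\ge1 .
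\]
For $s\ge t$, we deduce that $|\frac{\mathrm d}{\mathrm ds}\tilde\Phi_{t-s}z(s)|\le Cde^{\nu'(s-t)-\gamma s}$. Thus $z_\infty(t):=\lim_{s\to\infty}\tilde\Phi_{t-s}z(s)$ exists. It is an orbit of $\tilde X$ within $Cde^{-\gamma t}$ of $z(t)$. Since $z_\infty(1)$ is within $Cd$ of $\tilde\Phi_1(M)$, it lies in $M$ for small $d$. This proves (iii).
\end{proof}

\section{Hotspot motion and information loss}\label{sec:cons}

\subsection{Periodic and chaotic hotspots}

For periodic patterns, condition (T1) imposes no restriction. The period may be arbitrarily short, and the total amount of crime may fluctuate.

\begin{corollary}\label{cor:periodic}
Let $c(t,x)$ be continuous, positive, and $T$-periodic on $\R\times\overline\Om$, with $\frac1T\int_0^T\int_\Om c=Q$, and let $\varepsilon>0$. For all sufficiently small $\lambda$, there is an admissible $\Ast$ for which the model has an exponentially orbitally stable periodic solution. Its period $\tilde T$ and its normalized crime rate satisfy
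\[
 |\tilde T-T|\le\varepsilon,\qquad\sup_{t\in\R}\norm{\Crate(t)-c(tT/\tilde T)}_{H^{-1/4}(\Om)}\le\varepsilon .
\]
\end{corollary}

\begin{proof}
On $\R^2$, take $M=\{\frac12\le|z|\le2\}$ and
\[
 X(z)=\frac{2\pi}T\chi_1(|z|)z^\perp+\epsilon\chi_2(|z|)(1-|z|^2)z,
\]
where the cutoffs $\chi_1$ and $\chi_2$ equal one on $[0,2]$. The derivative of $\chi_1(|z|)z^\perp$ has symmetric part bounded by $|z||\chi_1'(|z|)|$. This is as small as we wish if $\chi_1$ varies slowly as a function of $\log|z|$. Hence (T1) holds for small $\epsilon$. Attach to $z$ the crime map $c(T\arg z/2\pi)$. This gives a target, and the unit circle is a hyperbolic attracting periodic orbit of $X$. Such an orbit persists under $C^1$-small perturbations, with nearby period and parametrization. Apply Th.~\ref{thm:main} with a small enough accuracy.
\end{proof}

\begin{corollary}\label{cor:chaos}
Let $\mathcal A$ be a compact hyperbolic attractor of a smooth vector field on $\R^n$. For all sufficiently small $\lambda$, there is an admissible $\Ast$ for which the model has a local attractor whose flow is orbit equivalent to that on $\mathcal A$. In particular, for every constant $\eta>0$ and every sufficiently small constant $q>0$, some admissible $\Ast$ produces an attractor of positive topological entropy.
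\end{corollary}

\begin{proof}
Let $M$ be a smooth trapping neighborhood of $\mathcal A$ in its basin. Cut off and slow down the vector field so that (T1) holds, and take any positive continuous $c$ with $\bar c\equiv Q$. By the structural stability of hyperbolic attractors~\cite{fisherhasselblatt}, the maximal invariant set in $M$ of any $C^1$-close vector field is an attractor that is orbit equivalent to $\mathcal A$. By Th.~\ref{thm:main}(i) and (iii), its image under $\Psi$ is an attractor in $\mathcal X$. For the last statement, take a suspension of the Smale--Williams solenoid.
\end{proof}

\subsection{Information loss from an unknown $\Ast$}

Crime statistics are usually reported by district and period. Let $\Om_1,\dots,\Om_m$ be disjoint Lipschitz subdomains of $\Om$, and let $0=t_0<\dots<t_k$. The \emph{table} of a solution is the array
\[
 \Bigl(\int_{t_{j-1}}^{t_j}\int_{\Om_i}\Crate\dd x\dd t\Bigr)_{i,j}\in\R^{mk}.
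\]

\begin{corollary}\label{cor:tables}
Let $\eta,q_0\in C^\infty(\overline\Om)$ be positive, and let $\mathcal N\subset(0,\infty)^{mk}$ be compact. For all sufficiently small $\lambda$, there is a single admissible $\Ast$ such that every element of $\mathcal N$ is exactly the table of a global bounded classical solution with $A>\Ast$ and $\rho>0$.
\end{corollary}

\begin{proof}
Let $P\subset(0,\infty)^{mk}$ be a compact box that contains $\mathcal N$ in its interior. For $p\in P$, add multiples of fixed bump functions, one in each set $(t_{j-1},t_j)\times\Om_i$, to a small constant. This gives a positive function $c_p(t,x)$ with table $p$, which is continuous in $(p,t,x)$.

Let $M\subset\R^{1+mk}$ be a closed ball centered at the origin that contains $\{1\}\times P$. Let $X(z)=-\frac12\chi(|z|)z$, where $\chi$ is a nonincreasing cutoff that equals one on $M$. Then (T1) holds with $\nu=\frac12$. The map $(t,p)\mapsto e^{-t/2}(1,p)$ is injective on $[0,t_k]\times P$ and misses the origin. Define
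\[
 c\bigl(e^{-t/2}(1,p),x\bigr):=c_p(t,x),\qquad c(0,x):=Q/|\Om|,
\]
and extend $c$ to a positive continuous function on $M\times\overline\Om$. All orbits in $M$ converge uniformly to the origin, so \eqref{eq:balance} holds.

Apply Th.~\ref{thm:main}, and let $\mathsf T(p)$ be the table of the solution that starts at $\Psi(1,p)$. The map $\mathsf T$ is continuous. Since $\mathbf 1_{\Om_i}\in H^{1/4}(\Om)$, parts (i) and (ii) give $|\mathsf T(p)-p|<\operatorname{dist}(\mathcal N,\partial P)$ on $P$ when $\varepsilon$ is small. For $p_0\in\mathcal N$, the map $p\mapsto p_0+p-\mathsf T(p)$ then sends $P$ to itself. By Brouwer's theorem, it has a fixed point, at which $\mathsf T(p)=p_0$.
\end{proof}

\begin{remark}\label{rem:likelihood}
Suppose that the observed counts are positive, and that they are modeled as independent Poisson variables whose means are the entries of the table. Maximize the likelihood over $\lambda$, the admissible $\Ast$, and the initial state. By Cor.~\ref{cor:tables}, the maximum equals the likelihood of the saturated model, for every $\eta$ and $q_0$. The profile likelihood of $(\eta,q_0)$ is therefore exactly constant, however many districts and periods are used. This does not contradict \cite{hqz2026}, where $A$ and $\rho$ are observed separately and at every point.
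\end{remark}

\section{Conclusions}\label{sec:concl}

At weak self-excitation, the static attractiveness alone can make the burglary model follow any target, approximately and on a locally attracting manifold. The underlying flow is arbitrary up to a constant change of time scale. The positive crime maps are constrained only by the balance between the generation of criminals and the long-run total of crime. In this regime, the partial loss of information found in \cite{hqz2026} becomes a total loss when only finitely many counts are observed.

These are existence results. The threshold $\lambda_0$ is not explicit, and crime rates are compared in a weak norm. The field $\Ast$ has valleys whose floor is of order $\lambda$, and we obtain no bound on its derivatives that is uniform in $\lambda$ or in the accuracy. We do not suggest that real cities contain such structures. The results show that any inference on $\eta$ from aggregated counts must rest on prior restrictions, such as quantitative bounds on $\Ast$ or a lower bound on $\lambda$. How the range of possible dynamics shrinks under such restrictions remains open.

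\begin{thebibliography}{99}

\bibitem{borcea1998}
L.~Borcea and G.~C. Papanicolaou.
\newblock Network approximation for transport properties of high contrast materials.
\newblock {\em SIAM J. Appl. Math.}, 58(2):501--539, 1998.

\bibitem{boydchua1985}
S.~Boyd and L.~O. Chua.
\newblock Fading memory and the problem of approximating nonlinear operators with {Volterra} series.
\newblock {\em IEEE Trans. Circuits Syst.}, 32(11):1150--1161, 1985.

\bibitem{chicone2003}
C.~Chicone.
\newblock Inertial and slow manifolds for delay equations with small delays.
\newblock {\em J. Differ. Equ.}, 190(2):364--406, 2003.

\bibitem{dancerpolacik1999}
E.~N. Dancer and P.~Pol\'a\v cik.
\newblock Realization of vector fields and dynamics of spatially homogeneous parabolic equations.
\newblock {\em Mem. Amer. Math. Soc.}, 140(668), 1999.

\bibitem{fiedlerpolacik1990}
B.~Fiedler and P.~Pol\'a\v cik.
\newblock Complicated dynamics of scalar reaction diffusion equations with a nonlocal term.
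\newblock {\em Proc. Roy. Soc. Edinburgh Sect. A}, 115:167--192, 1990.

\bibitem{fisherhasselblatt}
T.~Fisher and B.~Hasselblatt.
\newblock {\em Hyperbolic flows}.
\newblock European Mathematical Society, 2019.

\bibitem{hao2026police}
B.~Hao, K.~Mily, A.~Quaini, and M.~Zhong.
\newblock Crime hotspot dynamics in residential burglary models with police response.
\newblock arXiv:2605.17709, 2026.

\bibitem{hqz2026}
B.~Hao, A.~Quaini, and M.~Zhong.
\newblock Model-based learning of urban crime dynamics, {Part I}: identifiability and information loss.
\newblock arXiv:2611.36318, 2026.

\bibitem{henry1981}
D.~Henry.
\newblock {\em Geometric theory of semilinear parabolic equations}.
\newblock Lecture Notes in Math. 840, Springer, 1981.

\bibitem{keane1994}
M.~S. Keane and G.~L. O'Brien.
\newblock A {Bernoulli} factory.
\newblock {\em ACM Trans. Model. Comput. Simul.}, 4(2):213--219, 1994.

\bibitem{kww2014}
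T.~Kolokolnikov, M.~J. Ward, and J.~Wei.
\newblock The stability of steady-state hot-spot patterns for a reaction-diffusion model of urban crime.
\newblock {\em Discrete Contin. Dyn. Syst. Ser. B}, 19(5):1373--1410, 2014.

\bibitem{lionsmagenes}
J.-L. Lions and E.~Magenes.
\newblock {\em Non-homogeneous boundary value problems and applications}, Vol.~I.
\newblock Springer, 1972.

\bibitem{lloyd2016}
D.~J.~B. Lloyd, N.~Santitissadeekorn, and M.~B. Short.
\newblock Exploring data assimilation and forecasting issues for an urban crime model.
\newblock {\em Eur. J. Appl. Math.}, 27(3):451--478, 2016.

\bibitem{loman2026}
T.~E. Loman, A.~P. Browning, and R.~E. Baker.
\newblock Structural functional identifiability and model discovery in differential equation models.
\newblock arXiv:2606.30289, 2026.

\bibitem{macdonald1978}
N.~MacDonald.
\newblock {\em Time lags in biological models}.
\newblock Lecture Notes in Biomath. 27, Springer, 1978.

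\bibitem{polacik1991}
P.~Pol\'a\v cik.
\newblock Complicated dynamics in scalar semilinear parabolic equations in higher space dimension.
\newblock {\em J. Differ. Equ.}, 89(2):244--271, 1991.

\bibitem{salmaniw2024}
Y.~Salmaniw and A.~P. Browning.
\newblock Structural identifiability of linear-in-parameter parabolic {PDEs} through auxiliary elliptic operators.
\newblock arXiv:2411.17553, 2024.

\bibitem{sanchez1974}
E.~Sanchez-Palencia.
\newblock Probl\`emes de perturbations li\'es aux ph\'enom\`enes de conduction \`a travers des couches minces de grande r\'esistivit\'e.
\newblock {\em J. Math. Pures Appl.}, 53:251--269, 1974.

\bibitem{short2010}
M.~B. Short, A.~L. Bertozzi, and P.~J. Brantingham.
\newblock Nonlinear patterns in urban crime: hotspots, bifurcations, and suppression.
\newblock {\em SIAM J. Appl. Dyn. Syst.}, 9(2):462--483, 2010.

\bibitem{short2008}
M.~B. Short, M.~R. D'Orsogna, V.~B. Pasour, G.~E. Tita, P.~J. Brantingham, A.~L. Bertozzi, and L.~B. Chayes.
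\newblock A statistical model of criminal behavior.
\newblock {\em Math. Models Methods Appl. Sci.}, 18(Suppl.):1249--1267, 2008.

\bibitem{taowinkler2021}
Y.~Tao and M.~Winkler.
\newblock Global smooth solutions in a two-dimensional cross-diffusion system modeling propagation of urban crime.
\newblock {\em Commun. Math. Sci.}, 19(3):829--849, 2021.

\bibitem{turing2026}
Turing's equations are {Turing} universal.
\newblock Preprint, arXiv:2612.19500, 2026.

\bibitem{vakulenko2000}
S.~A. Vakulenko.
\newblock Dissipative systems generating any structurally stable chaos.
\newblock {\em Adv. Differ. Equ.}, 5(7--9):1139--1178, 2000.

\bibitem{vakulenko2018}
S.~A. Vakulenko.
\newblock Complex attractors and patterns in reaction--diffusion systems.
\newblock {\em J. Dyn. Differ. Equ.}, 30:175--207, 2018.

\bibitem{vakgrig2003}
S.~Vakulenko and D.~Grigoriev.
\newblock Complexity of gene circuits, {Pfaffian} functions and the morphogenesis problem.
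\newblock {\em C. R. Math. Acad. Sci. Paris}, 337(11):721--724, 2003.

\bibitem{vvg1987}
A.~Vanderbauwhede and S.~A. van Gils.
\newblock Center manifolds and contractions on a scale of {Banach} spaces.
\newblock {\em J. Funct. Anal.}, 72(2):209--224, 1987.

\bibitem{yerlanov2025}
M.~Yerlanov, Q.~Wang, and N.~Rodr\'iguez.
\newblock Global bifurcations and pattern formation in target-offender-guardian crime models.
\newblock arXiv:2509.18146, 2025.

\end{thebibliography}
\end{document}
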